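# Dimension-Free Byzantine Resilience on Sparse Networks Requires Nearly Quadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted server can aggregate $d$-dimensional gradients so that the error caused by Byzantine agents does not grow with $d$, using one vector from each agent. Decentralized defenses based on clipping, trimming, or trust scores have no such guarantee. We prove that, on sparse networks, no other defense with comparable communication has one either. Fix any Byzantine fraction $\delta>0$ and any $\varepsilon>0$. On Ramanujan networks whose girth is large relative to the number of rounds, every protocol that sends at most $d^{2-\varepsilon}$ bits per edge suffers an error polynomial in $d$. This holds for identical quadratic objectives with Gaussian noise, a known topology, two-way interaction, and unlimited local computation. For protocols with $O(\log d)$ rounds, an oblivious adversary suffices. The exponent $2$ is sharp: on the same networks with large enough constant degree, $d^{2+\varepsilon}$ bits per edge give the server's optimal error $O(\delta)$.

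## 1. Introduction

In Byzantine-resilient decentralized optimization, agents on a graph minimize a common objective while some of them send arbitrary messages. The main defenses compare each incoming vector with the receiver's own, and then clip or discard it [1, 2, 3]. Their error bounds involve the *trace* of the covariance of the honest gradients. With unit variance per coordinate, these bounds grow like $\sqrt d$. Mimicry attacks such as ALIE [4] exploit this by hiding a common bias inside high-dimensional noise.

Dezhboro et al. [1] meet this obstacle in their study of gradient tracking with probabilistic edge dropout (GT-PD). They remark that distance-based trust scores cannot isolate a mimicking adversary, and their score retains ALIE attackers more often than honest neighbors. A server has better tools. From $n$ unit-variance Gaussian samples, a fraction $\delta$ of them corrupted, it attains the optimal error $O(\delta+\sqrt{d/n})$ [5]. It is therefore natural to seek a better decentralized defense, perhaps using directions, history, random audits, or a distributed spectral filter.

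We show that on large sparse networks all such designs fail unless each edge carries almost $d$ vectors.

The proof has two ingredients. First, Byzantine agents simulate fictitious subtrees whose data cancel the low-order moments of all distant honest data. Second, a transcript of $d^{2-\varepsilon}$ bits can describe only $o(d)$ samples in detail. Because of the cancellation, all other samples can be replaced by pure noise with almost no effect. The $o(d)$ samples that remain are too few to locate the optimum.

The contributions are the following.

1. We construct a moment-cancelling attack for every fixed Byzantine fraction (Lemma 1).
2. We reduce interactive protocols with subquadratic communication to experiments with $o(d)$ informative samples (Lemmas 5–7 and Proposition 8).
3. We prove that $d^{2-\varepsilon}$ bits per edge force polynomial error (Theorem 9), also with exact gradients and heterogeneous objectives (Corollary 10).
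4. We prove that $d^{2+\varepsilon}$ bits per edge suffice for error $O(\delta)$ (Theorem 11).

**Related work.** Robust gossip on sparse graphs is analyzed by He et al. [2] and Gaucher et al. [3], with errors governed by the total variance. Their impossibility results concern connectivity and breakdown. Efficient robust estimators in high dimension [6, 7] were brought to server-based learning by Zhu et al. [8].

The closest lower bounds that combine corruption with restricted messages are those of Cheu et al. [9] and Acharya et al. [10]. They treat one-round protocols, and the penalty disappears once a message can hold a sample. Our adaptive adversary uses message couplings as in [10]. We know of no published lower bound for robust gossip that survives when an edge can carry polynomially many vectors.

Several ideas come from elsewhere. Hiding a direction by matching moments is due to Diakonikolas et al. [11], and Dudeja and Hsu [12] prove communication bounds for such models. Tree processes that evade low-degree statistics appear in [13]. Separating a few well-described inputs from the rest follows lifting theorems [14], and the quadratic threshold is analogous to Raz's memory bound for parity learning [15]. Fictitious subnetworks [16] and expander pruning [17] are classical.

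## 2. Problem Setting and the Attack

### 2.1 Network and Agents

Fix $\delta\in(0,1/10]$ and an integer $D\ge16/\delta^2$.

**Assumption 1 (Network).** The graph $G$ is $D$-regular on $n$ agents. All its adjacency eigenvalues other than the top one have absolute value at most $2\sqrt D$.

For infinitely many $D$, there are arbitrarily large such graphs with girth $\Omega(\log n)$ [18].

A Byzantine set $\mathcal B$ is *admissible* if $|\mathcal B|\le\delta n$ and every honest agent has at most $\delta D$ Byzantine neighbors. With Metropolis weights, the effective honest mixing matrix of [1] then has norm at most $(1+2\sqrt D)/(D+1)+\delta\le2\delta$ on mean-zero vectors. The honest agents are thus very well connected.

**Assumption 2 (Data).** All agents have the objective $f(x)=\frac12\|x-x^*\|^2$, where $\|x^*\|\le\sqrt d$. Agent $i$ holds $z_i\sim N(x^*,I_d)$, independently of the others.

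This covers any fixed number $s$ of calls to a gradient oracle with noise $N(0,\sigma^2I)$. The sample mean is a sufficient statistic, so we simply measure lengths in units of $\sigma/\sqrt s$.

### 2.2 Protocols and Adversaries

**Definition 1 (Protocol).** A $(T,m)$-protocol has $T\le d^2$ synchronous rounds. Messages have prescribed lengths, totalling at most $m$ bits on each directed edge. Each message, and each final output $x_i$, is an arbitrary function of the agent's data, its coins, and the messages it has received. Programs may depend on $G$ and on the agent's identity.

The adversary knows $x^*$, the protocol, and any public randomness. An *oblivious* adversary chooses $\mathcal B$ in advance and sees only the messages sent to $\mathcal B$. An *adaptive* adversary also sees each round's messages before delivery. It may corrupt their senders and replace them. Neither adversary sees future private coins.

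### 2.3 The Moment-Cancelling Attack

A *branch* is a rooted tree in which every node has $D-1$ children. The branch behind a directed edge $e=(i\to j)$ is rooted at $i$ and extends away from $j$. Our girth assumption will make every neighborhood used below a tree. For local statements we therefore treat $G$ as the infinite $D$-regular tree.

Let $u$ be a uniformly random unit vector, and set $x^*=Ru$ with $R\ge2$. The *label* of a data vector $z$ is $\langle z,u\rangle$. All data vectors will have independent standard Gaussian components in $u^\perp$, so only their labels need to be specified.

Put $p=\delta/1000$. Given a law $\mathsf F$ on the labels of a branch, define a law $\mathsf P$ recursively:

- With probability $p$, the root is a *Sybil*, and the labels of the whole branch have law $\mathsf F$.
- Otherwise, the root has label $N(R,1)$, and its child branches independently have law $\mathsf P$.

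Write $\gamma$ for standard Gaussian measure, and $\mathrm{He}_{\mathbf a}$ for the product Hermite polynomial with multi-index $\mathbf a$.

**Lemma 1 (Moment cancellation).** For every integer $q\ge1$ there are a law $\mathsf F$ and a depth $h=O(\log R)$, with constant depending only on $p,D,q$, such that:

(a) The density of $\mathsf F$ relative to $\gamma$ is a product of mean-one factors with values in $[1/2,3/2]$. The factors depend on disjoint sets of nodes of depth at most $h$.

(b) $\mathbb E_{\mathsf P}\mathrm{He}_{\mathbf a}=0$ whenever $|\mathbf a|\le q$ and $\mathbf a$ involves a node of depth greater than $h$.

*Proof.* Associate with each law the formal series $\sum_{\mathbf a}\mathbb E[\mathrm{He}_{\mathbf a}]\,x^{\mathbf a}/\mathbf a!$, and work modulo terms of degree above $q$. For a series $s$, let $s^{(v)}$ be its copy on the branch rooted at $v$. Let $\mathcal Ss=\sum_{|v|=1}s^{(v)}$, where $|v|$ denotes depth. With $o$ the root, the series $\Gamma$ of $\mathsf P$ satisfies
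$$\Gamma=(1-p)\,e^{Rx_o}\prod_{|v|=1}\Gamma^{(v)}+p\,\Gamma_{\mathsf F}.\tag{1}$$

Choose bounded functions $\psi_0=1,\psi_1,\dots,\psi_q$ with $\int\psi_a\mathrm{He}_b\,d\gamma=a!\,\mathbf 1[a=b]$ for $a,b\le q$. For $a\ge1$, polynomials restricted to $[-1,1]$ will do. Let $s$ be a polynomial of degree at most $q$ with no constant term, and let $\|s\|_1$ be the sum of its absolute coefficients. If $\|s\|_1$ is at most a suitable $c_q>0$, then
$$1-\sum_{\mathbf a}s_{\mathbf a}\prod_v\psi_{a_v}(y_v)$$
is a density with values in $[1/2,3/2]$ and series $1-s$. We take $\mathsf F$ to be a product of such factors:
$$\Gamma_{\mathsf F}=\prod_{j=1}^q\prod_{|v|=t_j}\big(1-\theta_js_j^{(v)}\big),\qquad\theta_j=(1-p)^{t_j}/p,$$
where $s_j$ is homogeneous of degree $j$.

We choose $s_j$ and $t_j$ inductively, starting from $h_0=0$. Write $\Gamma_j$ for the degree-$j$ part of $\Gamma$. Suppose $\Gamma_1,\dots,\Gamma_{j-1}$ and the factors of index below $j$ involve only depths up to $h_{j-1}$. Let $s_j$ be the degree-$j$ part of the right side of (1), computed from these objects alone. Let $t_j$ be the least integer above $h_{j-1}$ with $\theta_j\|s_j\|_1\le c_q$, and put $h_j=t_j+h_{j-1}+1$. The new factors have disjoint supports, which lie below all earlier factors.

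The degree-$j$ part of (1) is now
$$\Gamma_j=(1-p)\mathcal S\Gamma_j+s_j-(1-p)^{t_j}\mathcal S^{t_j}s_j.$$
Since $\mathcal S$ increases depth, its unique solution is $\Gamma_j=\sum_{t<t_j}(1-p)^t\mathcal S^ts_j$. This involves only depths up to $h_j$.

Finally, $\|\cdot\|_1$ is submultiplicative and $\|\mathcal Ss\|_1\le D\|s\|_1$. Induction therefore gives $\|s_j\|_1,\|\Gamma_j\|_1\le R^{O(1)}$ and $t_j=O(\log R)$. Take $h=h_q$. ∎

**Definition 2 (Basic attack).** Each agent is independently a Sybil with probability $p$. Independently, it belongs to the *active set* $A$ with probability $1-p$.

- For each neighbor separately, a Sybil simulates the branch behind that edge. It runs the prescribed programs on data whose labels have law $\mathsf F$.
- Every inactive node, real or simulated, replaces its data by a fresh $N(0,I)$ vector.

All other behavior follows the protocol. Sybils and inactive agents count as Byzantine.

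## 3. Properties of the Label Densities

Fix $\varepsilon\in(0,1)$ and an integer $q\ge120/\varepsilon$. Set
$$K=d^{\varepsilon/60},\quad\alpha=K^{-3},\quad\rho=K^{-11},\quad N=d/K^{25},\quad L=\lceil q\log d\rceil,\quad R=2d^c.$$
The *block* $Q_a$ consists of a node $a$ and its descendants at most $h+1$ levels below it. By Lemma 1, we can fix $c>0$ so that $R\le K$ and $|Q_a|\le\sqrt K$.

Throughout, $d$ is large, and $C,c'>0$ denote constants depending only on $\varepsilon,\delta,D,q$. A quantity is *negligible* if it is $O(d^{-\omega(q)})$ for some function $\omega(q)\to\infty$. Multiplication by a power of $d$ that does not depend on $q$ preserves negligibility.

A *forest* has $O(\log d)$ components with independent labels. Each component is one of the following:

- a branch with law $\mathsf P$;
- a single node with label $N(R,1)$;
- the nodes of depth at most $h$ in a branch with law $\mathsf F$.

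The *core* is the set of nodes of depth at most $h$. It has at most $K$ nodes. A *subforest* is an ancestor-closed set of at most $N$ nodes, all of depth at most $L+1$. There are at most $e^{CN}$ subforests.

Fix the active set $A$. For a subforest $B$, let $\Phi^B$ be the density, relative to $\gamma$, of the labels on $B\cap A$. Conditioning on the Sybils and using Lemma 1(a) gives
$$0<\Phi^B(y)\le\prod_{v\in B\cap A}2e^{R|y_v|}.\tag{2}$$

Given a set of *flagged* nodes, its *hull* is the union of the core and all blocks $Q_a$ such that $a$ is flagged or has a flagged descendant. A hull is ancestor-closed.

**Lemma 2 (Pruning).** Let $v\in B$ have depth above $h$, and let $a$ be its ancestor $h+1$ levels up. Suppose all descendants of $a$ in $B$ lie in $Q_a$. Then
$$\Phi^B-\Phi^{B\setminus v}=\Omega\,\Psi.\tag{3}$$
Here $\Omega$ depends on the labels in $B\setminus Q_a$, and $0\le\Omega\le\Phi^{B\setminus Q_a}$. The function $\Psi$ is a difference of two densities on $B\cap Q_a\cap A$, each obeying (2). It is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $q$.

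Moreover, if $\mathcal J$ is a hull, then any deepest node of $B\setminus\mathcal J$ satisfies these hypotheses, with $a$ unflagged.

*Proof.* Let $\mathcal A$ be the event that no strict ancestor of $a$ is a Sybil. Off $\mathcal A$, the node $v$ lies deeper than $h$ in a simulated branch. Its label is then an independent standard Gaussian, so this case contributes nothing to (3).

On $\mathcal A$, the branch at $a$ has law $\mathsf P$ and is independent of the other labels. Let $\Omega$ be $\mathbb P(\mathcal A)$ times the conditional density on $B\setminus Q_a$. Let $\Psi$ be the difference between the densities of that branch on $B\cap Q_a$ with and without $v$. Hermite coefficients of $\Psi$ that do not involve $v$ cancel. Those of degree at most $q$ that involve $v$ vanish by Lemma 1(b).

If $v\notin\mathcal J$, then neither $a$ nor any of its descendants is flagged. Every descendant of $a$ deeper than $v$ is therefore outside $\mathcal J$. When $v$ is deepest in $B\setminus\mathcal J$, these descendants are also outside $B$. ∎

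**Lemma 3 (Nearly Gaussian integrals).** Let $k\le2K$, and let $\Psi:\mathbb R^k\to\mathbb R$ satisfy $\int|\Psi|\,d\gamma\le4$ and $|\Psi(y)|\le4\prod_v2e^{R|y_v|}$. Let
$$Y=s+\Sigma^{1/2}\zeta,\qquad\|s\|_\infty\le\alpha,\qquad\|\Sigma-I\|\le2\alpha^2.$$
Here $\zeta$ is either standard Gaussian, or consists of $k$ coordinates of a uniform point on the sphere of radius $\sqrt{d'}$ in $\mathbb R^{d'}$, with $d'\ge d/2$.

Then $\mathbb E|\Psi(Y)|\le C$. If $\Psi$ is orthogonal to all polynomials of degree at most $q$, then $|\mathbb E\Psi(Y)|\le CK^{-q}$.

*Proof.* Let $r$ be the density of $Y$ relative to $\gamma$, and put $\tau=K^{-5/2}$. In the spherical case, with $\chi=(y-s)^\top\Sigma^{-1}(y-s)$,
$$r(y)=r_0\,e^{y^\top y/2}\,(1-\chi/d')_+^{(d'-k-2)/2},\qquad r_0\le C.$$
In the Gaussian case the last factor is $e^{-\chi/2}$.

On the complex ball $\|y\|\le1/\tau$, we have $\chi=y^\top y+O(1)$ and $(|\chi|^2+k|\chi|)/d'=O(1)$. So $r$ extends to an analytic function bounded by $C$ on this ball. For all real $y$, we have $r(y)\le Ce^{C\tau^2\|y\|^2}$. By Cauchy's estimates, the degree-$q$ Taylor polynomial $r_q$ therefore satisfies, for all real $y$,
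$$|r(y)-r_q(y)|\le C(\tau\|y\|)^{q+1}e^{C\tau^2\|y\|^2}.$$

The growth bound on $\Psi$ gives $\int|\Psi|e^{\|y\|^2/4}d\gamma\le e^{CK^3}$. Jensen's inequality then gives $\int|\Psi|e^{\|y\|^2/K^3}d\gamma\le C$, which proves the first claim. For the second,
$$|\mathbb E\Psi(Y)|=\Big|\int\Psi\,(r-r_q)\,d\gamma\Big|\le C(\tau K^{3/2})^{q+1}\le CK^{-q}.\qquad∎$$

From now on, expectations refer to the *null experiment* unless stated otherwise. In this experiment all data vectors are independent $N(0,I)$, all agents follow the protocol, and $u$ is independent of everything else.

Let $Z_B$ be the matrix with rows $z_v$, $v\in B\cap A$. We abbreviate $\Phi^B(Z_Bu)$ to $\Phi^B$. This is the likelihood ratio that gives the nodes of $B$ their labels under attack.

By (2) and Cauchy–Schwarz, every random subforest $B$ and every event $\mathcal N$ satisfy
$$\mathbb E[\Phi^B\mathbf 1_{\mathcal N}]\le\Big(\mathbb P(\mathcal N)\sum_{B'}\mathbb E(\Phi^{B'})^2\Big)^{1/2}\le e^{Cd/K^{23}}\,\mathbb P(\mathcal N)^{1/2}.\tag{4}$$

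Call $B$ *regular* if $\|Z_BZ_B^\top/d-I\|\le\rho$. The singular values of a $k\times d$ Gaussian matrix with $k\le d$ lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [19]. All subforests are thus regular except with probability $e^{-c'd/K^{22}}$. By (4), irregular subforests contribute negligible mass.

**Lemma 4 (No preferred direction).** For fixed data, a regular subforest $B$, and $\lambda\in\mathbb R^d$,
$$\mathbb E_u\big[\Phi^B\,e^{\sqrt d\langle\lambda,u\rangle}\big]\le Ce^{K^{10}\|\lambda\|^2}.$$

*Proof.* By Stirling's formula, the projection of $u$ onto a subspace of dimension at most $d/2$ has density at most $C$ times that of the same projection of $N(0,I/d)$. We may therefore take $u\sim N(0,I/d)$.

Then $Z_Bu$ has the law of $\sqrt{1-\rho}\,g+\xi$, where $g$ is standard Gaussian and $\xi$ is an independent centered Gaussian with covariance at most $2\rho I$. Define $\tilde\Phi^B(x)=\mathbb E_g\Phi^B(\sqrt{1-\rho}\,g+x)$. The expectation to be bounded equals
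$$e^{\|\lambda\|^2/2}\,\mathbb E\,\tilde\Phi^B(\xi+\eta),\qquad\eta=Z_B\lambda/\sqrt d,\qquad\|\eta\|\le2\|\lambda\|.$$

We claim that
$$\tilde\Phi^B(x)\le C\exp\Big(CK^9\sum_{v:|x_v|>\alpha}x_v^2\Big).\tag{5}$$
Flag the $k$ nodes with $|x_v|>\alpha$, and let $\mathcal J$ be their hull. First consider subforests of $B$ that lie inside $\mathcal J$. If $k=0$, they lie in the core, and Lemma 3 gives the bound. If $k\ge1$, then $|\mathcal J|\le2Kk$, and (2) gives the bound $\exp(CK^3k+K\sum_{|x_v|>\alpha}|x_v|)$, which implies (5).

For any other subforest $B'\subseteq B$, apply Lemma 2 to a deepest node $v$ of $B'\setminus\mathcal J$. The block $Q_a$ contains no flagged node, so Lemma 3 gives
$$\tilde\Phi^{B'}\le\tilde\Phi^{B'\setminus v}+CK^{-q}\,\tilde\Phi^{B'\setminus Q_a}.$$
Induction on $|B'|$ loses a factor $(1+CK^{-q})^N\le2$. This proves (5).

Now use
$$(\xi_v+\eta_v)^2\,\mathbf 1[|\xi_v+\eta_v|>\alpha]\le4\eta_v^2+4\xi_v^2\,\mathbf 1[|\xi_v|>\alpha/2].$$
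The terms in $\eta$ contribute at most $e^{CK^9\|\lambda\|^2}$. For the terms in $\xi$, sum over the set $S$ of coordinates exceeding $\alpha/2$. Since $4CK^9\le1/(16\rho)$, their contribution is at most
$$\sum_Se^{-|S|\alpha^2/(64\rho)}\,\mathbb Ee^{\|\xi_S\|^2/(8\rho)}\le\big(1+\sqrt2\,e^{-K^5/64}\big)^N\le2.\qquad∎$$

## 4. Error under Subquadratic Communication

### 4.1 One-Transcript Bounds

Let $Z$ collect the active rows of depth at most $L$ in a forest, and let $Z_{-a}$ omit those in $Q_a$. For a discrete random variable $\Pi$, *flag* the node $a$ if
$$\mathbb P(\Pi\mid Z)>e^N\,\mathbb P(\Pi\mid Z_{-a}).\tag{6}$$
Thus a node is flagged when $\Pi$ says a great deal about its block. Write $\|X\|_\Pi=\mathbb E\,|\mathbb E[X\mid\Pi,u]|$.

**Lemma 5 (Unflagged data can be replaced by noise).** Let $B$ be a random subforest of depth at most $L$, with $(Z,\Pi,B)$ independent of $u$. Let $\mathcal J$ be the hull of the nodes flagged by (6). Then $\|\Phi^B-\Phi^{B\cap\mathcal J}\|_\Pi$ is negligible.

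Consequently, if $B$ and $B'$ are two such subforests, then $\|\Phi^B-\Phi^{B'}\|_\Pi$ is at most $C\,\mathbb P(B\cap\mathcal J\ne B'\cap\mathcal J)$ plus a negligible term.

*Proof.* Remove the nodes of $B\setminus\mathcal J$ one at a time, deepest first, with ties broken in a fixed order. The sequence is determined by $\Theta=(B,B\cap\mathcal J)$, which takes at most $e^{CN}$ values. There are at most $N$ steps, so it suffices to treat one. Write $B$ for the current set and $\Omega\Psi$ for the difference (3).

Let $X=Z_{B\cap Q_a}$, and let $P$ be the orthogonal projection onto the row span of $Z_{B\setminus Q_a}$. Then $\Omega$ depends on $u$ only through $Pu$.

*Step 1: a good event.* Let $\mathcal G$ be the event that $B$ is regular, $\|Pu\|\le\alpha$, and $\|XPu\|_\infty\le\alpha$. Since $\Omega|\Psi|\le\Phi^B+\Phi^{B\setminus v}$, it suffices to bound the mass of $\mathcal G^c$ under these two weights.

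The first two conditions fail with probability at most $e^{-c'd/K^{22}}$, so (4) applies to them. For the third, regularity gives $\|Pz\|^2\le2\rho^2d$ for each row $z$ of $X$. Apply Lemma 4 with $\lambda=\pm K^5Pz/\sqrt d$. By Markov's inequality, the event $|\langle z,Pu\rangle|>\alpha$ has mass at most $Ce^{-K^2}$. Hence $\mathcal G^c$ contributes negligibly.

*Step 2: a bounded density.* Fix values $\vartheta$ of $\Theta$ and $\pi$ of $\Pi$. These fix $B$ and $a$. Condition on $Z_{-a}$ and put
$$f(X)=\frac{\mathbb P(\Pi=\pi,\ \Theta=\vartheta\mid X,Z_{-a})}{\mathbb P(\Pi=\pi\mid Z_{-a})}.$$
The node $a$ is unflagged whenever $\Theta=\vartheta$, so $0\le f\le e^N$. By the triangle inequality,
$$\|\mathbf 1_{\mathcal G}\Omega\Psi\|_\Pi\le\sum_{\vartheta,\pi}\mathbb E_{Z_{-a},u}\Big[\mathbb P(\pi\mid Z_{-a})\,\Omega\,\big|\mathbb E_X[f\,\mathbf 1_{\mathcal G}\,\Psi(Xu)]\big|\Big],\tag{7}$$
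where $X$ is standard Gaussian.

*Step 3: two copies.* Condition also on $Pu$. The vector $u^\perp=u-Pu$ is uniform on a sphere in dimension $d'\ge d-N$. None of $\Omega$, $f$, or $\mathcal G$ depends on it.

Square the inner expectation in (7) by introducing an independent copy $X'$ of $X$. Project the rows of $X$ and $X'$ onto $\ker P$. Their Gram matrix, divided by $d'$, is within $\alpha^2$ of $I$ except with probability $e^{-c'd\alpha^4}$. When it is, and both copies satisfy $\mathcal G$, the vector $(Xu,X'u)$ has the spherical form in Lemma 3. Hence
$$\big|\mathbb E_{u^\perp}\Psi(Xu)\Psi(X'u)\big|\le CK^{-q}.$$
By (2) and Cauchy–Schwarz, the exceptional pairs contribute at most $e^{2N+CK^3-c'd\alpha^4}$. Taking square roots gives
$$\mathbb E_{u^\perp}\big|\mathbb E_X[f\mathbf 1_{\mathcal G}\Psi(Xu)]\big|\le CK^{-q/2}\,\mathbb E_X[f\mathbf 1_{\mathcal G}]+e^{-c'd/K^{12}}.$$

Substitute this into (7). The first term sums to $CK^{-q/2}\,\mathbb E[\Omega\mathbf 1_{\mathcal G}]$, which is at most $CK^{-q/2}$ by Lemma 4. The second sums to at most $e^{CN-c'd/K^{12}}$, because $\mathbb E\Omega\le1$ for each fixed $\vartheta$. Both are negligible.

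The last assertion follows from the first and Lemma 4 with $\lambda=0$. ∎

Now fix a $(T,m)$-protocol with $m=d^{2-\varepsilon}$. Let $\Pi_e$ be the two-way transcript on an edge $e$. Let $\kappa_e^t(\pi\mid S)$ be the null probability that the branch behind $e$ sends its first $t$ messages in $\pi$ when fed the incoming ones, conditional on the data of the nodes in $S$.

We use the standard rectangle property of protocols on trees. The probability of the transcripts on an edge, or on all edges at an agent, is a product with one factor per party. In particular, the parties are conditionally independent given those transcripts. For a node behind $e$, the ratio in (6) involves only $\kappa_e^t$. Whether it is flagged at time $t$ thus depends only on that branch and on $\Pi_e$.

**Lemma 6 (Few nodes are flagged).** Except with negligible probability over $A$ and the null experiment, the hull of all nodes behind $e$ that are ever flagged has at most $N/K$ nodes.

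*Proof.* Restrict attention to the $d^{O(1)}$ nodes of depth at most $L$. Suppose $a$ is flagged at time $t$, and delete the nodes of $Q_a$ from $A$ in a fixed order. At some step the current set $S$ and the deleted node $v$ satisfy
$$\kappa_e^t(\pi\mid S)>e^{N/K}\,\kappa_e^t(\pi\mid S\setminus v),\qquad\pi=\Pi_e.$$

For fixed $\pi$, $A$, and $v\in A$, let $\mathcal X(\pi,A,v)$ be the event that this inequality holds for some $t$ and some block containing $v$. This event is determined by the rows in $A$. By Markov's inequality, its probability given all rows other than $z_v$ is at most $TKe^{-N/K}\le e^{-N/(2K)}$. Let $M$ count the nodes $v\in A$ for which $\mathcal X(\Pi_e,A,v)$ occurs.

For a fixed set $A'$, let $\mathcal F(A')$ be the family of $q$-element sets $S$, disjoint from $A'$, such that $\mathcal X(\Pi_e,A'\cup S,v)$ occurs for every $v\in S$. Put $w=\lceil12mK/N\rceil=O(d/K^{34})$.

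A *sunflower* is a family of sets whose pairwise intersections all equal one kernel. Fix $\pi$ and a sunflower of $w$ sets. Given the rows in $A'$ and in the kernel, the membership events of these sets are independent, and each has probability at most $e^{-N/(2K)}$. A union bound shows that $\mathcal F(A')$ contains such a sunflower with probability at most
$$2^{2m}\,d^{Cw}\,e^{-wN/(2K)}\le e^{-m}.$$
By the Erdős–Rado lemma [20], a family of $q$-sets with no sunflower of size $w$ has at most $q!\,w^q$ members. So $\mathbb E|\mathcal F(A')|\le q!\,w^q+1$.

The null experiment is independent of $A$, and $\mathbb P(A=A'\cup S)\le p^{-q}\,\mathbb P(A=A')$. Therefore
$$\mathbb E\binom Mq\le p^{-q}(q!\,w^q+1),\qquad\text{so}\qquad\mathbb P(M>Kw)\le CK^{-q}.$$
Every flagged node is one of these $M$ nodes or an ancestor of one. When $M\le Kw$, the hull has at most $K+Kw(L+1)\sqrt K\le N/K$ nodes. ∎

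### 4.2 Reference Responders

A *responder* is a rule for drawing the next message on an edge from its past transcript. It may depend on $u$ and $A$. We define a responder that uses the signal only in a small hull.

Let $J_e^0$ be the core of the branch behind $e$. Let $J_e^t$ be the hull of the nodes flagged up to time $t$, cut off at depth $L$. If this has more than $N/K$ nodes, set $J_e^t=J_e^{t-1}$ instead. Define
$$\ell_e^t=\mathbb E\big[\Phi^{J_e^t}\mid\Pi_e^{\le t},u\big],\qquad\hat\ell_e^t=\mathbb E\big[\Phi^{J_e^t}\mid\Pi_e^{<t},u\big].$$
The *reference responder* $\mathsf b_e$ draws its round-$t$ message from the null conditional law multiplied by $\ell_e^t/\hat\ell_e^t$. This is a probability law, because $\ell_e^t$ does not depend on the round-$t$ incoming message.

Let $e=(i\to j)$, and let $\bar e$ be its reverse. We consider three systems:

- **Star:** agent $i$, not a Sybil and holding its data from Definition 2, talks to $D$ reference responders.
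- **Fake:** a Sybil's simulated branch behind $e$ talks to $\mathsf b_{\bar e}$.
- **Pair:** $\mathsf b_e$ talks to $\mathsf b_{\bar e}$.

Each system has a forest. It contains one $\mathsf P$-branch for each reference responder, and one component for the remaining party, if there is one. Let $J^t$ be the union of that component and the responders' sets at time $t$. The *view* consists of the system's transcripts and the remaining party's data and coins.

**Lemma 7 (Law of a system).** In each system, the law of $(u,\text{view})$ is within negligible $L^1$ distance, on average over $A$, of the measure with null density $\mathbb E[\Phi^{J^T}\mid u,\text{view}]$.

*Proof.* Let $\Phi_0$ be the remaining party's label density, or $1$ for the pair. Let $\mu^t$ have null density $\Phi_0\prod_e\ell_e^t$ on views at time $t$. Let $\hat\mu^{t-1}$ have null density $\Phi_0\prod_e\hat\ell_e^t$ on views at time $t-1$.

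The measure $\mu^0$ is the true initial law. One round of the system maps $\hat\mu^{t-1}$ exactly to $\mu^t$. By the rectangle property,
$$\|\hat\mu^{t-1}-\mu^{t-1}\|_1=\big\|\Phi^{J^t}-\Phi^{J^{t-1}}\big\|_{\Pi^{<t}},$$
where $\Pi$ collects the system's transcripts.

By Lemma 6, both sets contain the hull for $\Pi^{<t}$ down to depth $L$, except with negligible probability. So this distance is negligible by Lemma 5. Markov kernels contract $L^1$, and summing over $T\le d^2$ rounds proves the claim. ∎

Let $\mathsf r_e$ be the following responder. With probability $p$, it is a Sybil's simulated branch. Otherwise, it is agent $i$ connected to reference responders on its other $D-1$ edges.

**Proposition 8 (Reference responders reproduce themselves).** When played against $\mathsf b_{\bar e}$, the responders $\mathsf r_e$ and $\mathsf b_e$ produce laws of $(u,\Pi_e)$ at negligible $L^1$ distance, on average over $A$.

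*Proof.* The first law is a mixture of the star and fake systems. Let $B$ be the union of the star's set $J^T$ and $J_e^T$. By Lemmas 5 and 6, applied to the star's transcripts, we may replace $J^T$ by $B$ in Lemma 7.

The recursion defining $\mathsf P$ gives the exact identity
$$(1-p)\,\Phi_{\rm star}^B+p\,\Phi_{\rm fake}^{J^T}=\Phi_{\rm pair}^B.$$
So the first law is within negligible distance of the measure with density $\mathbb E[\Phi_{\rm pair}^B\mid\Pi_e,u]$.

In the pair's forest, $B$ may contain nodes of depth $L+1$. Remove them one at a time using Lemma 2. With $\mathcal A$ as in its proof, each difference is bounded in absolute value by
$$\mathbb P(\mathcal A)\big(\Phi_{\mathcal A}^B+\Phi_{\mathcal A}^{B\setminus v}\big),\qquad\mathbb P(\mathcal A)=(1-p)^{L-h},$$
where $\Phi_{\mathcal A}$ is the label density conditional on $\mathcal A$. This conditional law is again that of a forest. The strict ancestors of $a$ become single nodes, and the branches hanging from them become components. By Lemma 4, each removal costs at most $C(1-p)^{L-h}$ on the regular event, which is negligible.

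The remaining set has depth at most $L$ and contains $J_e^T\cup J_{\bar e}^T$. Lemmas 5 and 6 reduce it to that union. Lemma 7 identifies the result with the pair system. ∎

### 4.3 Main Result: a Nearly Quadratic Lower Bound

**Theorem 9 (Polynomial error below quadratic communication).** Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/10]$, $D\ge16/\delta^2$, and $C_0\ge1$. There are $c,C_1,d_0>0$ such that the following holds for all $d\ge d_0$.

Suppose Assumptions 1 and 2 hold and $G$ has girth at least $2T+C_1\log d$. For every $(T,d^{2-\varepsilon})$-protocol, there are an optimum $x^*$ and an adaptive adversary such that, with probability at least $0.9$, the Byzantine set is admissible and
$$\|x_i-x^*\|>d^c\quad\text{for at least }99\%\text{ of the honest agents.}$$
If $T\le C_0\log d$, the adversary can be taken to be oblivious.

*Proof.* Draw $u$, set $x^*=Ru$, and run the basic attack with the following corrections.

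*Corrections.* Every edge starts *intact*. On an intact edge, the adversary passes each proposed message through a maximal coupling from the conditional law of $\mathsf r_e$ to that of $\mathsf b_e$, given the past transcript. It uses independent randomness for each message.

If a message changes, the edge becomes *broken* and both endpoints are corrupted. They continue their previous computations. On the broken edge, each endpoint is henceforth fed messages from the corresponding reference responder, given its own transcript.

Fix $u$ and $A$. We claim that the branch behind $e$, including the correction on $e$, acts exactly as $\mathsf b_e$. Suppose this holds for all edges through round $t-1$. The child branches are disjoint, so they act as independent reference responders. The proposals on $e$ therefore follow $\mathsf r_e$ through round $t$, and the delivered messages follow $\mathsf b_e$. This proves the claim by induction.

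*Few edges break.* The probability that an edge is intact with a given transcript is at most the probability of that transcript in the pair system. Under the pair law, the mean $L^1$ distance between the round-$t$ conditional laws of $\mathsf r_e$ and $\mathsf b_e$ is at most twice the distance in Proposition 8. Summing over rounds and both directions, each edge breaks with negligible probability.

*The outputs are inaccurate.* An agent that is not a Sybil has exactly the view of the star system. In the null experiment, $x_i$ is independent of $u$. Concentration on the sphere then gives $\mathbb P(\|x_i-Ru\|\le R/2)\le e^{-c'd}$. By (4) and Lemma 7, this event has negligible probability under attack. Recall that $R/2=d^c$.

*Admissibility.* Let $\mathcal B_0$ consist of the Sybils, the inactive agents, and the endpoints of broken edges. For large $q$, its expected size is at most $(2p+o(1))n$. Hence $|\mathcal B_0|\le\delta n/4$ with probability at least $0.99$.

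Repeatedly add any agent that has more than $\delta D$ neighbors in the current set. Suppose the set reached size $s=2|\mathcal B_0|>0$. It would then span more than $\delta Ds/2$ edges. But Assumption 1 allows at most
$$\tfrac12\big(Ds^2/n+2\sqrt D\,s\big)\le\delta Ds/2.$$
So the process stops at an admissible set $\mathcal B$. The added agents are declared Byzantine without changing their behavior. Markov's inequality gives the conclusion about $99\%$ of the honest agents, and averaging over $u$ fixes $x^*$.

*The oblivious case.* Suppose $T\le C_0\log d$, and omit the corrections. An agent's view changes only if one of the at most $D^{T+1}$ edges near it would have broken. This number is a power of $d$ that does not depend on $q$. For large $q$, the probability of a change is therefore $o(1)$. The basic attack and the enlargement of its Byzantine set are oblivious, so the same conclusion follows. ∎

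**Corollary 10 (Exact gradients and heterogeneous objectives).** On the networks of Theorem 9, consider any deterministic $(T,d^{2-\varepsilon})$-protocol. There are objectives $f_i(x)=\frac12\|x-z_i\|^2$, a fixed admissible set $\mathcal B$, and Byzantine messages with the following properties. The honest gradients have empirical covariance at most $16I$ at every $x$. At least $99\%$ of the honest agents finish farther than $d^c-4$ from the minimizer of the honest average objective.

*Proof.* Enlarging $C_1$ ensures $n\ge d$. The matrix with rows $z_i-x^*$ then has norm at most $3\sqrt n$ with probability $1-o(1)$. On this event, every admissible honest set has second moment matrix at most $16I$ about $x^*$. In particular, its mean is within $4$ of $x^*$. Fix an execution in which this event and the conclusion of Theorem 9 both hold. ∎

**Remark 1 (Consequences for gradient tracking).** GT-PD and its leaky variant [1] send two vectors per edge per round. With $d^{o(1)}$ bits per coordinate, Theorem 9 covers them for $d^{1-\varepsilon'}$ rounds, for every fixed $\varepsilon'>0$. The same is true for any other trust score, clipping rule, or use of memory at that message size. Consequently, no such method converges at a linear rate independent of $n$ and $d$ to a dimension-free neighborhood against these adversaries. This holds even at condition number one.

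## 5. The Communication–Accuracy Tradeoff

Slightly more than quadratic communication removes the dependence on dimension. The protocol relays raw samples and applies recursive majority [21] in every direction of a net.

**Theorem 11 (The exponent two is sharp).** Fix $\varepsilon>0$ and $\delta\in(0,1/10]$, and let $D\ge16/\delta^2$ be sufficiently large in terms of $\varepsilon$. For large $d$, there is $T=O(\log d)$ such that the following holds under Assumptions 1 and 2, when the girth exceeds $2T+1$.

There is a deterministic $(T,d^{2+\varepsilon})$-protocol with the following guarantee for each agent $i$. With probability $1-e^{-\Omega(d)}$ over the data,
$$\|x_i-x^*\|\le44\delta$$
simultaneously for all admissible $\mathcal B$ not containing $i$ and all Byzantine messages.

*Proof.* Put $k=D-1$, and let $T$ be the least integer with $(k/3)^{T-1}\ge4d$.

In round one, each agent sends its sample, rounded to accuracy $\delta$ within the ball of radius $4\sqrt d$. In each later round, it forwards to each neighbor everything it has just received from its other neighbors. Each edge carries $O(k^Td\log d)$ bits. This is at most $d^{2+\varepsilon}$ for large $d$, provided $\log k/\log(k/3)<1+\varepsilon$.

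Ignoring one neighbor, agent $i$ now has claimed values for the leaves of a $k$-ary tree of height $T$. A value is correct whenever its whole path is honest. Except with probability $e^{-\Omega(d)}$, all true samples at these leaves lie in the rounding ball.

Take a $1/2$-net of the unit sphere with at most $5^d$ points. For each direction $v$ in the net, the agent projects the claimed values onto $v$ and takes medians recursively up the tree, obtaining $m_v$. It outputs a minimizer of $\max_v|\langle v,x\rangle-m_v|$.

Fix $v$, and classify nodes using only the true samples. A parent of leaves is *good* if each of the inequalities
$$\langle v,z-x^*\rangle\le10\delta,\qquad\langle v,z-x^*\rangle\ge-10\delta$$
holds for more than $k/2+\delta D$ of its leaves. Each inequality has probability at least $1/2+3.4\delta$. Since $D\ge16/\delta^2$, Hoeffding's inequality shows that such a parent is bad with probability $p_1\le1/32$.

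A higher node is *good* if fewer than $k/3$ of its children are bad. The probability $p_t$ that a node of height $t$ is bad satisfies $p_{t+1}\le2^kp_t^{k/3}$. Hence $16p_{t+1}\le(16p_t)^{k/3}$, and $p_T\le2^{-4d}$. The root is therefore good in all net directions, except with probability $(5/16)^d$.

At a good honest parent of leaves, the median is within $11\delta$ of $\langle v,x^*\rangle$. A higher good honest node has fewer than $k/3+\delta D<k/2$ children that are bad or Byzantine, so the same bound propagates to the root. Thus $|\langle v,x_i-x^*\rangle|\le22\delta$ throughout the net, and $\|x_i-x^*\|\le44\delta$. ∎

**Remark 2 (Intermediate budgets).** The protocol can be run separately on groups of about $d^\beta$ coordinates, where $0<\beta<1$. This uses at most $d^{1+\beta+\varepsilon}$ bits per edge and gives error $O(\delta\,d^{(1-\beta)/2})$. The error exponent in Theorem 9 therefore cannot be a positive absolute constant.

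## 6. Discussion and Conclusion

On high-girth expanders of large constant degree, the communication needed for dimension-free Byzantine resilience lies between $d^{2-\varepsilon}$ and $d^{2+\varepsilon}$ bits per edge. A server needs only one vector per agent. The gap appears for every fixed positive Byzantine fraction, and with nearly perfect honest mixing. The vulnerability to mimicry observed in [1] is thus shared by every method with gradient-sized messages and few rounds, whatever its trust score.

**Limitations and future directions.** Theorem 9 requires the number of rounds to be below half the girth. It therefore rules out guarantees that are uniform in the network size, but it does not cover protocols that run long enough to exploit cycles. For $T=O(\log d)$, networks of size polynomial in $d$ suffice. For longer runs, the networks are exponentially large in $T$, and the proof uses adaptive corruption.

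The exponent $c$ is small and depends on the fixed parameters. The exact growth of the error at linear communication remains open. The protocol of Theorem 11 uses exponential local computation, and we do not know whether polynomial time suffices at a constant Byzantine fraction.
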